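# Information Loss in Network Embeddings: A Fourth Regime and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuang and Chaintreau showed that an inner-product embedding of a stochastic block model (SBM) keeps all, some or none of the model's edge densities, and they determined when each case occurs. How far does this classification extend beyond block models and fixed dimension? We find the limit of the embedding for graphons, with no smoothness assumption and no bound on the embedding vectors. The three known regimes persist, and a fourth appears, in which the limiting inner products need not form a positive semidefinite kernel. On a sampled graph with $n$ nodes, the classification holds in dimension $d=o(n/\log n)$, and this range is sharp. If edge probabilities are bounded below, information loss disappears once $d$ reaches a constant multiple of $n/\log n$, and the embedding stays lossless as long as $d=o(n)$.

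## 1 Introduction

A common way to embed a network is to give each node a vector and to fit the edges by a sigmoid of the inner products. Inner products form a positive semidefinite (PSD) matrix, so different generative models can receive the same embedding (Davison & Austern, 2023).

Chuang & Chaintreau (2025, Theorem 4.1) described this loss exactly for two-block SBMs. There is a dense regime with no loss, a sparse regime with total loss, and a middle regime with partial loss. The revised version of their paper extends the classification to $k$ blocks (Theorem 4.2) and leaves degree-corrected SBMs and general graphons open. They also remark that their results hold in arbitrarily high dimension.

We extend the classification to graphons and determine how fast the dimension may grow with the graph. Both extensions reveal behavior that an SBM in fixed dimension cannot show.

### 1.1 Contributions

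1. We identify the limiting embedding for a class of graphons that includes every graphon bounded away from $1$ and every SBM covered by the $k$-block theorem. **There are four regimes. In the new one, predicted probabilities approach $1$ and the limiting kernel can fail to be PSD** (Theorem 1). It contains analytic graphons and percolated geometric graphs (Proposition 2).
2. **The classification holds for $d=o(n/\log n)$ and fails at $d=\varepsilon n/\log n$ for every $\varepsilon>0$.** If edge probabilities are bounded below, then no information is lost for $cn/\log n\le d=o(n)$, with an explicit constant $c$ (Theorem 3).
3. If edges are redrawn during training, the critical dimension is of order $n$. For SBMs we find the exact value of $d/n$ at which loss ends. **Unlike the fixed-dimension regimes, this threshold depends on the community sizes** (Theorem 3).

## 2 Background

### 2.1 Limitations of inner-product representations

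Okuno et al. (2019) emphasize that inner-product models approximate only PSD similarities. Davison & Austern (2023) prove convergence of embeddings with bounded coordinates under many sampling schemes. For the standard inner product, they treat block models and smooth models whose unconstrained optimum is already PSD. They also solve the balanced two-block case. Davison (2022) adds an $\ell_2$ penalty, again with bounded coordinates and with regularity conditions on the limit.

In these works, and in Chuang & Chaintreau (2025), the limit minimizes a population risk over PSD kernels. For a general graphon that minimum need not be attained, so we work with the dual problem. The duality between likelihood and entropy is classical (Csiszár, 1975; Della Pietra et al., 1997), as are failures of attainment in infinite-dimensional entropy problems (Borwein & Lewis, 1993).

### 2.2 Low-rank representations of random graphs

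The scale $n/\log n$ is known from exact representations. It is the order of the least dimension in which the non-adjacent nodes of a dense random graph can receive orthogonal nonzero vectors (Alon et al., 2020, building on Golovnev et al., 2018). The upper bound there comes from a clique cover, a device we borrow. The lower bound encodes a matrix by a few sparse rows and columns.

A learned embedding need not have any zero inner products, so the counting argument of those papers does not apply. Our main technical step, Lemma A.3, is a stable version of their encoding in which Gaussian comparison replaces counting.

### 2.3 Graphons

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample a graph, draw independent uniform positions $x_1,\dots,x_n$, and then independent edges $A_{ij}\sim\mathrm{Bernoulli}(W(x_i,x_j))$ for $i<j$. An SBM with probability matrix $P$ and block sizes $s_1,\dots,s_k$ is a block-constant graphon.

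For a symmetric kernel $F$, write $F_{ij}=F(x_i,x_j)$. An integrable $F$ is PSD, written $F\succeq0$, if $\iint F(x,y)f(x)f(y)\ge0$ for all bounded $f$. Pointwise statements about kernels hold almost everywhere.

**Definition (Tame graphon).** $W$ is *tame* if there are $\delta>0$ and a finite partition of $[0,1]$ into cells with the following property. For any cells $I,I'$, either $W\le1-\delta$ on $I\times I'$, or $I\ne I'$ and $W\ge\delta$ on $I\times I'$.

Every graphon bounded away from $1$ is tame. An SBM is tame exactly when all $P_{cc}<1$, which is the hypothesis of the $k$-block theorem.

### 2.4 Our Setting

Logarithms are natural. Let $\sigma(y)=e^y/(1+e^y)$, and let $\ell(y,a)=\log(1+e^y)-ay$ be the cross-entropy loss. We use uniform vertex sampling, as Chuang and Chaintreau do. All pairs then have equal weight, so up to a constant factor the risk of $\omega_1,\dots,\omega_n\in\mathbb R^d$ is

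$$\mathcal R_n(G)=\frac1{n^2}\sum_{i\ne j}\ell(G_{ij},a_{ij}),\qquad G_{ij}=\langle\omega_i,\omega_j\rangle. \tag{1}$$

The versions of their paper use two training models, and we treat both.

- In the **single-graph model**, the graph is drawn once and $a_{ij}=A_{ij}$.
- In the **resampled model**, the edges are redrawn at every step, so $a_{ij}=W_{ij}$.

A *learned embedding* is any embedding whose Gram matrix $\hat G$ has risk within $o_P(1)$ of the infimum in dimension $d=d(n)$. The vectors are unconstrained. Put

$$\operatorname{err}(G,F)=\frac1{n^2}\sum_{i\ne j}\big(\sigma(G_{ij})-F_{ij}\big)^2 .$$

The embedding *converges to* $F$ if $\operatorname{err}(\hat G,F)\to0$ in probability. When $0<F<1$, this says that all but a vanishing fraction of the inner products approach $\sigma^{-1}(F_{ij})$.

## 3 Two motivating examples

Place the nodes uniformly on the unit circle and let

$$W(x,y)=\frac1{1+2|x-y|^2}-\frac1{10}, \tag{2}$$

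where $|x-y|$ is Euclidean distance. This graphon is analytic and homophilous, with values in $[1/90,\,9/10]$. We will show that its learned inner products converge to

$$K(x,y)=-\log\big(2|x-y|^2\big).$$

The mean of $K$ is $-\log2$, so $K$ is not PSD, although it is a limit of Gram matrices. The entries of a Gram matrix have a nonnegative sum, and here a vanishing fraction of very large entries makes up the difference.

Large entries also matter for SBMs once the dimension is high. Take two blocks with density $0.1$ inside each block and $0.3$ between them. This model is in the sparse regime, so in fixed dimension the embedding predicts $1/2$ for almost every pair. Now cover a sampled graph by cliques and give each clique its own coordinate. Large inner products within a clique cost nothing, and they allow the remaining inner products to take their correct values. Dimension $1.2\,n/\log n$ suffices to recover both densities. We will show that no construction in dimension $o(n/\log n)$ changes the prediction $1/2$.

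## 4 Information Loss

### 4.1 Exact characterization for graphons

Let $H$ be the binary entropy and $\operatorname{Ent}(F)=\iint H(F)$. Call a graphon $F$ *feasible* if $F-W\succeq0$. Define

$$Q=\operatorname*{arg\,max}_{F\text{ feasible}}\operatorname{Ent}(F),\qquad K=\sigma^{-1}(Q),\qquad Z=Q-W .$$

For a kernel $F$, the optimality conditions that Chuang and Chaintreau use for SBMs become

$$F\succeq0,\qquad \sigma(F)-W\succeq0,\qquad \iint F\,(\sigma(F)-W)=0. \tag{3}$$

Tame graphons fall into four regimes.

- $\Pi_d$ (dense): $\sigma^{-1}(W)$ is bounded and PSD.
- $\Pi_s$ (sparse): $\frac12-W\succeq0$.
- $\Pi_m$ (middle): neither of these holds, but (3) has a bounded solution.
- $\Pi_\infty$ (saturated): (3) has no bounded solution.

**Theorem 1 (Information Loss Regimes).** *Let $W$ be tame and let $d\to\infty$. Assume $d=o(n/\log n)$ in the single-graph model, or $d=o(n)$ in the resampled model. Then $Q$ exists and is unique, $K$ is integrable, and every learned embedding converges to $Q$. Moreover:*

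1. *$Q=W$ if and only if $W\in\Pi_d$.*
2. *$K=0$ if and only if $W\in\Pi_s$.*
3. *If $W\notin\Pi_\infty$, then $K$ is the unique bounded solution of (3). If this solution has finite rank, the condition $d\ge\operatorname{rank}K$ can replace $d\to\infty$. Every tame SBM has such a solution, and it is block-constant.*
4. *If $W\in\Pi_\infty$, then $\operatorname{ess\,sup}Q=1$, so $K$ is unbounded. There are analytic graphons in $\Pi_\infty$, bounded away from $0$ and $1$, for which $K$ is not PSD.*

The proof is in Appendix A, with the example for part 4 in Appendix B. We note three consequences.

- For two blocks, parts 1 and 2 give the regions of Chuang and Chaintreau. In $\Pi_m$, the matrices $K$ and $Z$ are nonzero, so (3) forces $K$ to have rank one. This is their third case.
- For a tame $k$-block SBM and $d\ge k$, the proof gives $\operatorname{err}(\hat G,Q)=O_P\big((d\log n/n)^{1/4}\big)$ on a single graph.
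- In $\Pi_\infty$, for every $M$, a positive fraction of the learned vectors have norm above $M$.

The next result locates some familiar models.

**Proposition 2 (Examples).**

1. *The graphon (2) is in $\Pi_\infty$, and its kernel is $K(x,y)=-\log(2|x-y|^2)$.*
2. *On the circle, join nodes with probability $p\in(0,1)$ if their angular distance is at most $\theta\in(0,\pi)$, and never otherwise. This graphon is in $\Pi_\infty$, and $Q(x,y)\to1$ as $|x-y|\to0$. If $p>\tanh(\pi/2)\approx0.917$, then $K$ is not PSD.*
3. *Let $W(x,y)=\vartheta(x)\vartheta(y)P_{c(x)c(y)}$ be a tame degree-corrected SBM with $\vartheta>0$. Suppose that the law of $\vartheta$ has infinite support on some block with $P_{cc}>0$. Then $W\notin\Pi_d\cup\Pi_s$.*

The proof is in Appendix B. By part 3, an arbitrarily small continuous spread of degrees rules out both exact recovery and total collapse.

### 4.2 The critical dimension

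Neither upper bound on $d$ in Theorem 1 can be relaxed, even for two-block SBMs.

**Theorem 3 (Critical Dimension).** *Let $W$ be tame.*

1. *Let $W\notin\Pi_d\cup\Pi_\infty$ and $\varepsilon>0$. Assume $d\ge\varepsilon n$ in the resampled model, or $\operatorname{ess\,inf}W>0$ and $d\ge\varepsilon n/\log n$ in the single-graph model. Then there is $\zeta>0$ such that every learned embedding has $\operatorname{err}(\hat G,Q)\ge\zeta$ with probability tending to one.*
2. *In the single-graph model, let $W\ge\delta>0$ and $c>\frac12\log(1/\delta)$. If $cn/\log n\le d=o(n)$, then every learned embedding converges to $W$.*
3. *In the resampled model, let $W$ be a $k$-block SBM with entries in $(0,1)$. Suppose $d\ge k$ and $d/n\to\lambda$. Put*
$$\lambda^\star=1-\max\Big\{\sum_{c\in T}s_c:\ T\subseteq[k],\ \sigma^{-1}(P)_{T\times T}\succeq0\Big\},$$
*where $T$ may be empty. If $\lambda\ge\lambda^\star$, every learned embedding converges to $W$. If $\lambda<\lambda^\star$, none does.*

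The proof is in Appendix C. To illustrate part 3, take two blocks outside $\Pi_d$. If both have internal density below $1/2$, then $\lambda^\star=1$. If exactly one does, $\lambda^\star$ is the size of that block. If neither does, $\lambda^\star$ is the size of the smaller block.

## 5 Identically-embedded graphons

In the dimensions covered by Theorem 1, the equivalence classes of Chuang & Chaintreau (2025, Theorems 5.1 and 5.3) extend as follows.

**Corollary 4.** *For a bounded PSD kernel $F$, the tame graphons with limit $\sigma(F)$ are exactly those of the form $\sigma(F)-Y$ with $Y\succeq0$ and $\iint FY=0$. Every tame $W\notin\Pi_d$ shares its limit with the distinct graphons $W+s(Q-W)$, $0<s<1$.*

*Proof.* The first claim follows from parts 3 and 4 of Theorem 1. For the second, $W+s(Q-W)$ is tame, and its feasible set lies inside that of $W$ while still containing $Q$. ∎

## 6 Fairness and downstream tasks

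Consider the link predictor $\sigma(\langle\omega_i,\omega_j\rangle)$ under the hypotheses of Theorem 1. For groups $S,S'\subseteq[0,1]$ of positive measure, its limiting bias $b(S,S')$ is the average of $Z$ over $S\times S'$. Since $Z\succeq0$,

$$b(S,S)\ge0,\qquad b(S,S')^2\le b(S,S)\,b(S',S').$$

Thus no group has its internal density underpredicted, whether or not it is a community of the model.

In $\Pi_\infty$, the effect on small groups can be as large as possible. In the geometric model of Proposition 2, a short arc has true density $p$. Its predicted density tends to $1$ as the arc shrinks, however small $p$ is.

## 7 Discussion

The three-regime classification depends on both the block structure and the dimension. Without block structure, a fourth regime appears. On a single graph with edge probabilities bounded below, the information loss vanishes at dimension of order $n/\log n$.

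Our results concern global near-minimizers of the risk for a fixed graphon under uniform vertex sampling. We do not analyze gradient dynamics. We determine the order of the single-graph transition, but not the limit inside the window $d=\Theta(n/\log n)$. In particular, we do not know whether the constant in part 2 of Theorem 3 is optimal for Erdős–Rényi graphs of density below $1/2$.

## Appendix A. Theorem 1: Information Loss Regimes

### A.1 Preliminaries

The loss $\ell(y,a)$ is nonnegative and 1-Lipschitz in $y$. Hence the population risk $\mathcal R(F)=\iint\ell(F,W)$ is 1-Lipschitz on $L^1$. For $q,a\in[0,1]$, Pinsker's inequality gives

$$\begin{aligned}\ell(y,a)&=H(q)+\mathrm{KL}(q\,\|\,\sigma(y))+(q-a)y\\&\ge H(q)+2(q-\sigma(y))^2+(q-a)y.\end{aligned} \tag{4}$$

Let $h(y,a)=(1-a)y^++ay^-$, so that $0\le h\le\ell\le h+\log2$.

Suppose $W$ is tame with $k$ cells, and set $\eta=\delta/(2k)$. Define a step kernel $Z^\circ$ as follows. It equals $k\eta$ on each $I\times I$. For $I\ne I'$, it equals $\eta$ on $I\times I'$ if $W\le1-\delta$ there, and $-\eta$ otherwise. Diagonal dominance gives $Z^\circ\succeq0$, and $\eta\le W+Z^\circ\le1-\eta$. Therefore, at almost every point of $[0,1]^2$ and for all $y$ and $a$,

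$$h(y,a)=h(y,W+Z^\circ)+(W+Z^\circ-a)y\ge\eta|y|+(W+Z^\circ-a)y. \tag{5}$$

Fix increasingly fine finite partitions $\mathcal P_0,\mathcal P_1,\dots$ that start from the cells and generate the Borel sets. Let $F^{(m)}$ be the block average of $F$ over $\mathcal P_m\times\mathcal P_m$. Averaging preserves the PSD property and uniform bounds. By martingale convergence, $F^{(m)}\to F$ almost everywhere and in $L^1$.

We also use the law of large numbers in the following form. The average over pairs of a bounded function of $(x_i,x_j,a_{ij})$ is within $O_P(n^{-1/2})$ of its mean, because terms with disjoint indices are independent.

### A.2 The limit and its regimes

**Lemma A.1.** *$Q$ exists and is unique, and $K\in L^1$. The infimum of $\mathcal R$ over PSD step kernels is $\mathcal R^\star:=\operatorname{Ent}(Q)$.*

*Proof.* Let $F$ be a PSD step kernel. It is a finite sum of kernels $f\otimes f$ with $f$ bounded, so $\iint YF\ge0$ whenever $Y\succeq0$. For any feasible $Q'$, (4) now gives

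$$\mathcal R(F)\ge\operatorname{Ent}(Q')+2\|Q'-\sigma(F)\|_2^2. \tag{6}$$

Likewise, (5) gives $\mathcal R(F)\ge\eta\|F\|_1$. So $\mathcal R$ has a minimizer $K_m$ among PSD step kernels on $\mathcal P_m$, and $\|K_m\|_1\le(\log2)/\eta$.

Differentiate along $K_m+t\,f\otimes f$, for $t\ge0$ and step functions $f$ on $\mathcal P_m$, and along $(1+t)K_m$. This gives

$$\sigma(K_m)-W^{(m)}\succeq0,\qquad\iint K_m(\sigma(K_m)-W)=0. \tag{7}$$

By the identity in (4), $\mathcal R(K_m)=\operatorname{Ent}(\sigma(K_m))$. These values are nonincreasing in $m$.

Let $Q$ be a weak $L^2$ limit of a subsequence of $\sigma(K_m)$. It is feasible by (7). Entropy is concave and $L^2$-continuous on graphons, hence weakly upper semicontinuous. Thus $\operatorname{Ent}(Q)\ge\lim\mathcal R(K_m)$.

Together with (6), this shows that $Q$ is a maximizer and that $\mathcal R(K_m)\to\operatorname{Ent}(Q)$. It also shows that $\sigma(K_m)$ converges in $L^2$ to every maximizer, which proves uniqueness. Fatou's lemma along an almost everywhere convergent subsequence gives $K\in L^1$. ∎

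**Lemma A.2.** *Any bounded solution of (3) equals $K$ and has risk $\mathcal R^\star$. If $Q$ is tame, then $K$ is a bounded solution of (3).*

*Proof.* Let $F$ be a bounded solution. Then $\sigma(F)$ is feasible, and

$$\operatorname{Ent}(\sigma(F))=\mathcal R(F)=\lim_m\mathcal R(F^{(m)})\ge\mathcal R^\star .$$

Hence $\sigma(F)=Q$ and $\mathcal R(F)=\mathcal R^\star$.

For the second claim, call a bounded kernel $Y$ *allowed* if $Q+tY$ is feasible for small $t>0$. For such $Y$, the quotients $(H(Q+tY)-H(Q))/t$ have nonpositive integrals. By concavity they increase to $-KY$ as $t\downarrow0$. Monotone convergence gives $\iint KY\ge0$.

Let $Q$ be tame with constant $\delta'\le1/2$, and put $M=\sigma^{-1}(1-\delta')$. Then $K\le M$ on $I\times I$ for each cell $I$ of $Q$. Fix cells $I,I'$. Set $\epsilon=1$ if $Q\le1-\delta'$ on $I\times I'$, and $\epsilon=-1$ otherwise. In both cases $\epsilon K\le M$ on $I\times I'$.

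For sets $B\subseteq I$ and $B'\subseteq I'$ of positive measure, let

$$f=\mathbf 1_B/|B|+\epsilon\,\mathbf 1_{B'}/|B'| .$$

By tameness, $f\otimes f$ is allowed. Expanding $\iint K\,f\otimes f\ge0$ shows that the average of $\epsilon K$ over $B\times B'$ is at least $-M$. Since $B$ and $B'$ are arbitrary, $\epsilon K\ge-M$ on $I\times I'$.

Thus $|K|\le M$, and $Q$ is bounded away from $0$ and $1$. Now $f\otimes f$ is allowed for every bounded $f$, and so are $\pm Z$. This gives $K\succeq0$ and $\iint KZ=0$. ∎

These lemmas give the classification.

- If $W\in\Pi_d$, then $\sigma^{-1}(W)$ solves (3), so $Q=W$. Conversely, if $Q=W$, then $Q$ is tame and Lemma A.2 gives $W\in\Pi_d$.
- If $W\in\Pi_s$, then $0$ solves (3). Conversely, if $Q=1/2$, feasibility says that $W\in\Pi_s$.
- For a tame SBM, take the blocks as cells. By (7), $K_0$ solves (3).
- If $W\in\Pi_\infty$, then $Q$ is not tame, so $\operatorname{ess\,sup}Q=1$.

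It remains to prove convergence.

### A.3 A uniform bound on the edge noise

Let $\mathcal G$ be the set of symmetric $n\times n$ matrices of rank at most $d$ whose rows have $\ell_1$ norm at most $1$. For $G\in\mathcal G$, both $G$ and its entrywise absolute value $|G|$ have operator norm at most $1$. Hence $\operatorname{tr}G\le d$ and $\|G\|_F\le\sqrt d$. For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. In this subsection, $C$ denotes an absolute constant.

**Lemma A.3.** *Let $4d\le n$, and let $\xi_{ij}$, $i<j$, be independent centered variables in $[-1,1]$. Then*

$$\mathbb E\sup_{G\in\mathcal G}\Big|\sum_{i<j}\xi_{ij}G_{ij}\Big|\le C\sqrt{nd\log n}.$$

We use the following case of the dual-set sparsification lemma of Boutsidis et al. (2014, Lemma 3.6), which builds on work of Batson, Spielman and Srivastava.

> Let $\Phi\in\mathbb R^{n\times d}$ have orthonormal columns, with $4d\le n$, and let $b_1,\dots,b_n\ge0$. There are weights $w_i\ge0$, at most $4d$ of them nonzero, such that $\Phi^\top\operatorname{diag}(w)\Phi\succeq\frac14I$ and $\sum w_ib_i\le\sum b_i$.

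We also use two standard Gaussian facts (Vershynin, 2018). The Sudakov–Fernique inequality says that, of two centered Gaussian processes, one whose increments all have smaller variance has a smaller expected supremum. By Gaussian concentration, if $f_1,\dots,f_N$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max f_j\le\max\mathbb Ef_j+L\sqrt{2\log N}$.

*Proof.* By symmetrization and contraction, the $\xi_{ij}$ can be replaced by standard Gaussians at the cost of a constant factor. By Jensen's inequality and $\mathcal G=-\mathcal G$, it then suffices to bound $\mathbb E\sup_{\mathcal G}\langle g,G\rangle$, where $g$ has $n^2$ independent standard Gaussian entries.

**Step 1: choose rows and columns.** Given $G\in\mathcal G$, choose $\Phi$ whose range contains that of $G$. Apply sparsification with $b_i=1$, and put $u_i=\lceil2\sqrt{w_i}\,\rceil$. Then $\|u\|_2\le3\sqrt n$, so $z=|G|u$ also satisfies $\|z\|_2\le3\sqrt n$.

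Apply sparsification again with $b_j=1+z_j^2$, obtaining weights $w'$, and put $v_j=\lceil2\sqrt{w'_j}\,\rceil$. Since $\sum b_j\le10n$, both $v$ and $(v_jz_j)_j$ have Euclidean norm at most $2\sqrt{10n}+3\sqrt n\le10\sqrt n$.

Let $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$. We have

$$\|UG\|_1\le\|u\|_1,\qquad\|GV\|_1\le\|v\|_1,\qquad\|UGV\|_1=\sum_jv_jz_j .$$

Each of $u,v$ has at most $4d$ nonzero entries. By Cauchy–Schwarz, each of these three quantities is at most $20\sqrt{nd}$. So the linear map $\Lambda(\Delta)=(U\Delta,\Delta V,U\Delta V)$ satisfies $\|\Lambda(G)\|_1\le60\sqrt{nd}$.

All singular values of $U\Phi$ and $V\Phi$ are at least $1$. With $^+$ denoting the pseudoinverse, the matrices $X=\Phi(U\Phi)^+$ and $Y=(\Phi(V\Phi)^+)^\top$ therefore have operator norm at most $1$. They satisfy

$$XUG=G=GVY.$$

**Step 2: compare matrices with the same choice.** Fix one choice of $(u,v)$ for each $G$, and partition $\mathcal G$ into classes accordingly. Let $G,G'$ be in one class, with $X$ belonging to $G$ and $Y'$ belonging to $G'$. For $\Delta=G-G'$, we have $(I-XU)\Delta(I-VY')=0$, because the left factor annihilates $G$ and the right factor annihilates $G'$. Hence

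$$\Delta=XU\Delta+\Delta VY'-XU\Delta VY',$$

and so $\|\Delta\|_F\le\sqrt3\,\|\Lambda(\Delta)\|_2$. Let $g'$ be a standard Gaussian vector in $\mathbb R^{3n^2}$. Sudakov–Fernique gives

$$\begin{aligned}\mathbb E\sup_{\text{class}}\langle g,G\rangle&\le\sqrt3\,\mathbb E\sup_{\text{class}}\langle g',\Lambda(G)\rangle\\&\le C\sqrt{nd}\;\mathbb E\|g'\|_\infty\le C\sqrt{nd\log n}.\end{aligned}$$

**Step 3: combine the classes.** The vectors $u,v$ each have at most $4d$ nonzero entries, all integers at most $10\sqrt n$. So there are at most $\exp(Cd\log n)$ classes. The supremum over each class is $\sqrt d$-Lipschitz in $g$. Taking the maximum over classes therefore adds at most $Cd\sqrt{\log n}\le C\sqrt{nd\log n}$. ∎

### A.4 Convergence

Define

$$\gamma=\frac1n\Big(d+\sup_{G\in\mathcal G}\Big|\sum_{i\ne j}(a_{ij}-W_{ij})G_{ij}\Big|\Big).$$

In the resampled model, $\gamma=d/n$. In the single-graph model, Lemma A.3, applied conditionally on the positions, gives $\gamma=O_P(\sqrt{d\log n/n})$. In both cases $\gamma\to0$ in probability.

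Let $Y\in\{Z,Z^\circ\}$, so that $Y\succeq0$ and $|Y|\le1$. The matrix with off-diagonal entries $Y_{ij}$ and unit diagonal is almost surely PSD. Indeed, this holds for each $Y^{(m)}$ and passes to the limit. Hence $\sum_{i\ne j}Y_{ij}G_{ij}\ge-\operatorname{tr}G$ for every PSD matrix $G$. If $G$ also has rank at most $d$ and rows of $\ell_1$ norm at most $L$, then

$$\sum_{i\ne j}(W_{ij}+Y_{ij}-a_{ij})G_{ij}\ge-\gamma nL. \tag{8}$$

Now let $G$ be any Gram matrix in dimension $d$ with $\mathcal R_n(G)\le1$. Put $L=n/\sqrt\gamma$.

**Step 1: few nodes need to be removed.** We use a capped form of Sinkhorn's matrix scaling. Let $t\in(0,1]^n$ minimize

$$\frac12\sum_{i,j}|G_{ij}|t_it_j-L\sum_i\log t_i .$$

A minimizer exists because the objective diverges when any $t_i\to0$. The first-order conditions give $t_i\sum_j|G_{ij}|t_j\le L$, with equality on $B=\{i:t_i<1\}$.

Thus $G'=(t_iG_{ij}t_j)$ is PSD of rank at most $d$. Its rows have $\ell_1$ norm at most $L$, and $\|G'\|_1\ge|B|L$. Shrinking an entry toward zero cannot increase $h$. So (5) and (8) give

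$$n^2\ge\sum_{i\ne j}h(G'_{ij},a_{ij})\ge\eta\,(|B|L-dL)-\gamma nL .$$

It follows that $|B|/n\le(\sqrt\gamma+2\gamma)/\eta$.

**Step 2: lower bound on the risk.** Obtain $G''$ from $G$ by setting the rows and columns in $B$ to zero. Its other entries agree with those of $G'$, so (8) applies to it. By (4) with $q=Q_{ij}$,

$$\mathcal R_n(G'')\ge\frac1{n^2}\sum_{i\ne j}H(Q_{ij})+2\operatorname{err}(G'',Q)-\sqrt\gamma .$$

Since $\ell\ge0$ and $\ell(0,a)<1$, we have $\mathcal R_n(G'')\le\mathcal R_n(G)+2|B|/n$. Also $\operatorname{err}(G,Q)\le\operatorname{err}(G'',Q)+2|B|/n$. The entropy average is $\mathcal R^\star+O_P(n^{-1/2})$, and $\gamma\ge1/n$. Therefore, uniformly over all such $G$,

$$\mathcal R_n(G)\ge\mathcal R^\star+2\operatorname{err}(G,Q)-O_P(\sqrt\gamma). \tag{9}$$

**Step 3: upper bound on the risk.** For fixed $m$, the kernel $K_m$ of Lemma A.1 has finite rank. Once $d\ge\operatorname{rank}K_m$, it defines an embedding with risk $\mathcal R(K_m)+o_P(1)$. Letting $m\to\infty$ gives $\mathcal R_n(\hat G)\le\mathcal R^\star+o_P(1)$. Since $\mathcal R^\star\le\log2<1$, (9) applies to $\hat G$ with probability tending to one. Hence $\operatorname{err}(\hat G,Q)\to0$ in probability.

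If $K$ is bounded and $d\ge\operatorname{rank}K$, use $K$ in place of $K_m$. The error is then at most $O_P(\sqrt\gamma)$ plus the optimization error. This gives the rate quoted after Theorem 1 whenever the optimization error is at most of that order. ∎

## Appendix B. Proposition 2: Examples

In parts 1 and 2, $W$ is rotation invariant. By uniqueness, so is $Q$. We write invariant kernels as even functions of the angle $t$. Such a kernel $F$ is PSD exactly when its Fourier coefficients $\hat F(m)$ are nonnegative. If $F$ is also bounded, its Fejér means at $0$ show that $\sum\hat F(m)<\infty$, so $F$ has a continuous version. In particular, $Z$ is continuous and $|Z(t)|\le Z(0)=\sum\hat Z(m)$.

**Part 1.** The graphon $Q_0=W+\frac1{10}=1/(5-4\cos t)$ is feasible. Its logit has Fourier series

$$\sigma^{-1}(Q_0)=-\log(4-4\cos t)=-\log2+\sum_{m\ne0}\frac{e^{imt}}{|m|}.$$

Since $Q\le1$, we have $\hat Z(0)\le Z(0)\le1-W(0)=\frac1{10}$. By concavity of $H$ and Parseval's identity,

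$$\begin{aligned}\operatorname{Ent}(Q)-\operatorname{Ent}(Q_0)&\le-\iint\sigma^{-1}(Q_0)\big(Z-\tfrac1{10}\big)\\&=\big(\hat Z(0)-\tfrac1{10}\big)\log2-\sum_{m\ne0}\frac{\hat Z(m)}{|m|}\le0 .\end{aligned}$$

So $Q=Q_0$. The kernel $K$ is unbounded and has negative mean. This also completes part 4 of Theorem 1.

**Part 2.** Since $Z$ is continuous, $Q$ drops by $p$ at $\theta$. If $W\notin\Pi_\infty$, then $K$ would be bounded and PSD, hence continuous. So $W\in\Pi_\infty$ and $\operatorname{ess\,sup}Q=1$. As $Q(t)\le p+Z(0)=Q(0)$, we get $Q(0)=1$.

We have $Q<1$ almost everywhere, so $Z$ is not constant, and $\hat Z(m)>0$ for some $m\ge1$. For small $t$ and some $c>0$,

$$1-Q(t)=Z(0)-Z(t)\ge2\hat Z(m)(1-\cos mt)\ge ct^2 .$$

Thus $K(t)\le-2\log|1-e^{it}|+O(1)$ near $0$. The Poisson kernel is uniformly bounded away from $t=0$, and $K\in L^1$. Integrating against it gives, as $r\uparrow1$,

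$$\sum_m\hat K(m)r^{|m|}\le2\log\frac1{1-r}+O(1). \tag{10}$$

Next we estimate the conjugate series at the jump, as in the classical theorem of Lukács. We have

$$2\sum_{m\ge1}\hat K(m)r^m\sin m\theta=\frac1{2\pi}\int_0^\pi\big(K(\theta-s)-K(\theta+s)\big)\frac{2r\sin s}{1-2r\cos s+r^2}\,ds. \tag{11}$$

The fraction is nonnegative. For fixed $s_0>0$, it is uniformly bounded on $[s_0,\pi]$, and its integral over $[0,s_0]$ is $2\log\frac1{1-r}+O(1)$. The inequality $|\sigma(y)-\sigma(y')|\le\tanh(|y-y'|/4)$ gives

$$K(\theta-s)-K(\theta+s)\ge4\operatorname{artanh}p-o(1)\qquad(s\downarrow0).$$

So (11) is at least $\big(\frac4\pi\operatorname{artanh}p-o(1)\big)\log\frac1{1-r}$. If $K\succeq0$, the left side of (11) is at most the left side of (10). This forces $p\le\tanh(\pi/2)$.

**Part 3.** Restrict to the given block and write $p=P_{cc}$. Choose a bounded $f$ on this block with $\int f=0$ and $\int f\vartheta\ne0$. Then $\iint(\frac12-W)f\otimes f=-p(\int f\vartheta)^2<0$, so $W\notin\Pi_s$.

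Suppose $W\in\Pi_d$. Then the support $\Sigma$ of the law of $\vartheta$ on the block is an infinite compact subset of $(0,p^{-1/2})$. By continuity, the kernel

$$\sigma^{-1}(pst)=\log p+\log s+\log t+\sum_{m\ge1}\frac{(pst)^m}m$$

is PSD on every finite subset of $\Sigma$. Put

$$\phi(s)=\Big(1,\ \log s,\ \big((\sqrt p\,s)^m/\sqrt m\big)_{m\ge1}\Big)\in\mathbb R^2\oplus\ell_2 .$$

The continuous quadratic form $(\alpha,\beta,z)\mapsto\alpha^2\log p+2\alpha\beta+\|z\|^2$ is then nonnegative on the span of $\phi(\Sigma)$.

This span is dense. Indeed, a vector orthogonal to it gives a function $\alpha+\beta\log s+\sum z_m(\sqrt p\,s)^m/\sqrt m$ that is analytic on $(0,p^{-1/2})$ and vanishes on $\Sigma$. The function therefore vanishes identically. Letting $s\downarrow0$ gives $\beta=0$, and then all its coefficients vanish.

The form is thus nonnegative everywhere. This is false for $\alpha=1$, $\beta=-1$, $z=0$ if $\log p<2$, and for a more negative $\beta$ otherwise. ∎

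## Appendix C. Theorem 3: Critical Dimension

A *group* means a clique in the single-graph model and a single node in the resampled model. Increasing an inner product within a group never increases $\mathcal R_n$.

We use the theorem of Bollobás (1988), applied to the complement graph. For fixed $\delta\in(0,1)$, with probability tending to one, the Erdős–Rényi graph $G(m,\delta)$ can be partitioned into $(1+o(1))\frac{m\log(1/\delta)}{2\log m}$ cliques. If $W\ge\delta$, the sampled graph can be coupled to contain a $G(n,\delta)$ independent of the positions. The bound therefore applies to the nodes whose positions lie in any fixed set of positive measure.

### C.1 Failure of the low-dimensional limit

Here $K$ is bounded and PSD, $\mathcal R(K)=\mathcal R^\star$, and $Z\ne0$. There are sets $B$ of arbitrarily small measure with $\iint_{B\times B}Z>0$. Otherwise, positivity would make the operator $Z$ annihilate $\mathbf 1_B$ for all small $B$, giving $Z=0$.

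Choose such a $B$ small enough that, with probability tending to one, its nodes split into $N\le d/2$ groups. The derivative of $\mathcal R(K-t\mathbf 1_{B\times B})$ at $t=0$ is $-\iint_{B\times B}Z<0$. So there are $t,\tau>0$ and $m$ such that

$$F=K^{(m)}-t\mathbf 1_{B\times B}\quad\text{satisfies}\quad\mathcal R(F)\le\mathcal R^\star-3\tau .$$

Assign the $N$ groups vectors with the PSD Gram matrix $t(NI-\mathbf 1\mathbf 1^\top)$. Give each node in $B$ the vector of its group, and every other node the zero vector. Append a fixed number of coordinates realizing $K^{(m)}$. The resulting inner products equal $F_{ij}$, except within groups, where they are larger. Hence $\mathcal R_n(\hat G)\le\mathcal R^\star-3\tau+o_P(1)$.

Since $K$ is bounded, there is $c_\tau>0$ such that $|y-K_{ij}|>\tau$ implies $(\sigma(y)-Q_{ij})^2\ge c_\tau$. Discard the pairs with $|\hat G_{ij}-K_{ij}|>\tau$ and use the Lipschitz bound on the others. This gives

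$$\mathcal R_n(\hat G)\ge\mathcal R^\star-\tau-\frac{\|K\|_\infty+1}{c_\tau}\operatorname{err}(\hat G,Q)-o_P(1).$$

Part 1 follows with $\zeta=\tau c_\tau/(\|K\|_\infty+1)$. ∎

### C.2 Recovery from a single graph

**Upper bound.** Let $F$ be any symmetric step kernel, PSD or not. Partition the nodes of each of its blocks into cliques. With probability tending to one, this takes at most $d$ cliques in total.

Form the matrix of values of $F$ between cliques, and increase its diagonal until it is PSD. Factor it and give each node the vector of its clique. This embedding has risk at most $\mathcal R(F)+o_P(1)$. Truncating $\sigma^{-1}(W)$ and then taking block averages makes $\mathcal R(F)$ arbitrarily close to $\operatorname{Ent}(W)$. So

$$\mathcal R_n(\hat G)\le\operatorname{Ent}(W)+o_P(1).$$

**Lower bound.** We count sign patterns, following Srebro et al. (2004). By Warren (1968), $N$ real polynomials of degree at most two in $v\le N$ variables have at most $(8eN/v)^v$ sign patterns without zeros. Apply this to the polynomials $\langle\omega_i,\omega_j\rangle-t$, with $N=\binom n2$ and $v=nd+1$. Zeros can be removed by increasing $t$ slightly. Since $d=o(n)$, there are only $e^{o(n^2)}$ sets of the form $\{i<j:G_{ij}>t\}$.

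By Hoeffding's inequality and a union bound, the sums of $A_{ij}-W_{ij}$ over these sets are uniformly $o_P(n^2)$.

Fix $M$ and clip the entries of $\hat G$ to $[-M,M]$:

$$\bar G_{ij}=-M+\int_{-M}^M\mathbf 1\{\hat G_{ij}>t\}\,dt .$$

It follows that $\sum_{i\ne j}(A_{ij}-W_{ij})\bar G_{ij}=o_P(n^2)$. Since $A_{ij}\in\{0,1\}$, clipping increases each loss by at most $e^{-M}$. It also changes each predicted probability by at most $e^{-M}$. Applying (4) to $\bar G$ with $q=W_{ij}$ gives

$$\mathcal R_n(\hat G)\ge\operatorname{Ent}(W)+2\operatorname{err}(\hat G,W)-5e^{-M}-o_P(1).$$

Compare this with the upper bound and let $M\to\infty$. ∎

### C.3 The exact threshold under resampling

Write $\Theta=\sigma^{-1}(P)$. Let $\tilde\Theta$ be the corresponding $n\times n$ block matrix, which has rank at most $k$.

**Sufficiency.** Let $T$ attain the maximum defining $\lambda^\star$, and fix $\tau>0$. Give the blocks in $T$ vectors in $\mathbb R^{|T|}$ with Gram matrix $\Theta_{T\times T}+\tau I$. These vectors form a basis. Each remaining node can therefore be given a vector having the correct inner products with them.

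With one more coordinate per remaining node, we can add any PSD matrix to the Gram matrix of those nodes. The off-diagonal entries of a PSD matrix can be prescribed freely, so their mutual inner products can also be made correct.

This uses $(\lambda^\star+o_P(1))n$ coordinates. If $\lambda\ge\lambda^\star$, it fits in dimension $d$ after $o_P(n)$ of the remaining nodes are instead sent to zero. Hence $\mathcal R_n(\hat G)\le\operatorname{Ent}(W)+\tau+o_P(1)$ for every $\tau>0$. Now (4), with $q=a=W_{ij}$, gives $\operatorname{err}(\hat G,W)\to0$ in probability.

**Necessity.** Suppose a learned embedding converges to $W$. Pass to a subsequence along which its error, its optimization error and the block frequencies converge almost surely. Fix such an outcome. Write

$$\hat G=\tilde\Theta+D+E,$$

where $D$ is diagonal and $E$ has zero diagonal.

We first show that $\|E\|_1=o(n^2)$. Let $\mathcal B=\{(i,j):|E_{ij}|>1\}$. Convergence gives $|\mathcal B|=o(n^2)$ and $\sum_{\mathcal B^c}|E_{ij}|=o(n^2)$. Choose $\delta>0$ with $\delta\le W\le1-\delta$, and replace $\hat G$ by $(1-t)\hat G$ for a fixed $t\in(0,1)$.

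- On $\mathcal B$, the total loss falls by at least $t\delta\sum_{\mathcal B}|\hat G_{ij}|-o(n^2)$. This uses $h\le\ell\le h+\log2$, the homogeneity of $h$, and $h(y,W_{ij})\ge\delta|y|$.
- Off $\mathcal B$, the total loss rises by at most $O(t^2n^2)+o(n^2)$. This holds because $\ell(\cdot,W_{ij})$ is minimized at $\tilde\Theta_{ij}$ and has second derivative at most $1/4$.

Near-optimality gives $\limsup n^{-2}\sum_{\mathcal B}|\hat G_{ij}|=O(t)$ for every $t$. So $\|E\|_1\le\tau_n^2n^2$ for some positive $\tau_n\to0$.

At most $\tau_nn$ rows of $E$ have $\ell_1$ norm above $\tau_nn$. Among the other rows, those with $D_{ii}>\tau_nn$ index a strictly diagonally dominant principal submatrix of $\hat G-\tilde\Theta$. That submatrix is invertible, so there are at most $d+k$ such rows. Hence

$$J=\{i:D_{ii}\le\tau_nn\}\quad\text{satisfies}\quad|J|\ge(1-\lambda-o(1))n .$$

Let $J_c$ be the part of $J$ in block $c$. Pass to a further subsequence on which every $|J_c|/n$ converges, and let $T$ be the set of blocks with a positive limit. Then $\sum_{c\in T}s_c\ge1-\lambda$.

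Given $z\in\mathbb R^T$, define $f_i=z_c/|J_c|$ for $i\in J_c$ with $c\in T$, and $f_i=0$ otherwise. The entries of $f$ are $O(1/n)$, so

$$0\le f^\top\hat Gf\le z^\top\Theta_{T\times T}\,z+O(\tau_n).$$

Thus $\Theta_{T\times T}\succeq0$, and $\lambda\ge\lambda^\star$. ∎
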